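# Stochastic Low-Rank Newton Descent with a Refreshed Hessian: Divergence into k+1 Principal Components in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Low-Rank Newton Descent (SLND) multiplies each stochastic gradient by a rank $k$ pseudo-inverse of the Hessian. If this matrix is computed once, at the null classifier, the updates never leave the span of the $k$ leading principal axes. We ask what happens when it is recomputed at every iteration. We work with the exact population Hessian, noisy labels, and centered Gaussian features in $\mathbb R^n$ with distinct principal variances. For the logistic and calibrated Hinge losses, any rank $1\le k<n$, any constant step in $(0,1]$ and any starting point, the classifier almost surely aligns with the span of exactly $k+1$ leading axes, while its norm and its risk grow exponentially. For a third calibrated loss, built on the probit link, we exhibit $n-k$ quantities that no update can decrease: they are Jacobi's elliptic coordinates of the classifier. For this loss and a generic start, divergence and alignment follow whenever the squared steps are not summable.

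## 1 Introduction

Newton methods in high dimension need an approximation of the inverse Hessian. An old approach keeps its $k$ leading eigenvectors [2].

Bel Haj Ali, Barlaud and Nock [1] combine this truncation with stochastic gradients. They derive SLND from a Newton step whose Hessian is taken at the current classifier. For speed, they then compute the matrix once, from a covariance estimate. With this frozen matrix, all updates lie in a fixed space of dimension $k$.

A refreshed Hessian has eigenvectors that turn as the classifier moves, so the updates could in principle reach the whole space. *Does refreshing free SLND from its $k$ principal components, and where does it lead?*

Three lines of work come close to this question. The first is NewSamp [3], which refreshes a truncated Hessian but replaces the discarded eigenvalues by a positive constant. Its updates have full rank.

The second is Dom-SGD [5], which projects each stochastic gradient on the current leading eigenspace. Song, Ahn and Yun observe on neural networks that its loss stalls and then slowly increases. The analyses in [5, 6] use quadratic models, where eigenvectors do not move.

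The third studies the drift that noise creates along a manifold of equilibria [7, 8]. It gives limit theorems over $O(\eta^{-2})$ iterations as the step $\eta$ vanishes.

We know of no earlier description of the global long-run behavior of such a descent with moving eigenvectors. Our contributions, for the population Hessian and the Gaussian model of Section 4.1, are:

(i) for the probit calibrated loss and a generic start, a deterministic dichotomy for *every* sequence that moves in the leading eigenspace: either its squared increments are summable, or it diverges and aligns with the $k+1$ leading axes;

(ii) for noisy labels and a class of losses that includes the logistic and calibrated Hinge losses, almost sure divergence and alignment of SLND with a constant step, from any start, with extensions to decreasing steps;

(iii) in the same setting, the criterion that the direction makes stationary on average when steps are small. It is the perceptron criterion on a sphere, so refreshing can miss a Bayes rule that the frozen algorithm can reach.

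Section 2 recalls calibrated risks and Section 3 defines the algorithm. Section 4 gives two examples, Section 5 contains the results, and Section 6 concludes. The main theorem is proved in the Appendix.

## 2 Calibrated risks

We consider one class against the rest. An example is a random pair $(x,y)\in\mathbb R^n\times\{-1,+1\}$, and we write $z=yx$. The risk of a linear classifier $w$ is
$$\varepsilon_F(w)=\mathbb E\,F(w^\top z).$$

As in [1], a calibrated loss satisfies $F'=f-1$, where $f$ maps a score to a posterior. **Throughout, $f$ is the distribution function of a positive, even, continuous density $f'$, nonincreasing on $[0,\infty)$, with $f'(s)=O(s^{-2})$.** Our three examples are:

| Loss | $F(s)$ | $F''(s)=f'(s)$ |
|---|---|---|
| logistic | $\ln(1+e^{-s})$ | $e^{s}/(1+e^{s})^2$ |
| calibrated Hinge | $\max(0,-s)-\ln(2+\lvert s\rvert)$ | $(2+\lvert s\rvert)^{-2}$ |
| probit calibrated | $\varphi(s)-s\Phi(-s)$ | $\varphi(s)$ |

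Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. The third loss is not the probit log-likelihood.

We also use the perceptron criterion $\psi(w)=\mathbb E\max(0,-w^\top z)$. Since $F(s)=\max(0,-s)+o(|s|)$,
$$\varepsilon_F(w)=\psi(w)+o(\|w\|)\qquad\text{as }\|w\|\to\infty. \tag{1}$$

## 3 SLND with a refreshed Hessian

### 3.1 Computing the update

Because $f'$ is even, the Hessian does not depend on the labels:
$$\mathcal H(w)=\mathbb E\,[f'(w^\top x)\,xx^\top].$$
Fix $1\le k<n$. Let $v_1,\dots,v_k$ be orthonormal eigenvectors for its $k$ largest eigenvalues $\lambda_1,\dots,\lambda_k$, with ties broken by any measurable rule. Let $D(w)$ be their span and $P(w)$ the orthogonal projector on it. Put $\mathcal H^*(w)=\sum_{i\le k}\lambda_i^{-1}v_iv_i^\top$.

Given independent examples $z_t$ and deterministic steps $0<\eta_t\le1$, the update is
$$w_{t+1}=w_t+\eta_t\,p_t\,\mathcal H^*(w_t)\,z_t,\qquad p_t=-F'(w_t^\top z_t)\in(0,1). \tag{2}$$
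We write
$$d_t=w_{t+1}-w_t,\qquad R_t=\|w_t\|,\qquad \theta_t=w_t/R_t,\qquad \tau_t=\sum_{l<t}\eta_l^2 .$$
Finally, $\Pi_t$ is the orthogonal projector on $D(w_t)+\mathbb Rw_t$. This space contains $w_t$ and $w_{t+1}$.

### 3.2 Remarks

Update (2) is the SLND update with the Hessian taken at $w_t$, and with infinite samples for both training and Hessian estimation. We claim nothing about $t\to\infty$ on a fixed finite training set. Replacing $\mathcal H^*(w_t)$ by $\mathcal H^*(0)$ gives frozen SLND. Replacing it by $P(w_t)$ gives Dom-SGD.

## 4 Two examples

### 4.1 Settings

In the **Gaussian model**, $x\sim\mathcal N(0,\Sigma)$ and
$$S=\Sigma^{-1}=\operatorname{diag}(s_1,\dots,s_n),\qquad 0<s_1<\dots<s_n .$$
Thus $V_j=\operatorname{span}(e_1,\dots,e_j)$ is spanned by the $j$ leading principal axes. We let $\Pi$ be the orthogonal projector on $V_{k+1}$. Both examples below use Lemma 1.

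### 4.2 Why the norm grows

Consider first the limiting case $\Sigma=I$. The direction of least curvature is then $w$ itself, so truncation always discards it. Hence $R_{t+1}^2=R_t^2+\|d_t\|^2$, an identity familiar from weight normalization [9]. The algorithm can never lower its confidence.

### 4.3 Why the direction aligns

Now take distinct variances, $n=3$, $k=1$ and the probit calibrated loss. Through a generic $w$ pass three confocal quadrics
$$\frac{w_1^2}{\nu-s_1}+\frac{w_2^2}{\nu-s_2}+\frac{w_3^2}{\nu-s_3}=1 ,$$
and their normals are the eigenvectors of the Hessian. Each update is tangent to the ellipsoid ($\nu>s_3$) and to the one-sheeted hyperboloid ($s_2<\nu<s_3$). We shall see that it raises both parameters. The ellipsoid swells, and the hyperboloid flattens onto the plane $V_2$.

## 5 Theoretical analysis

### 5.1 The inverse Hessian

Sections 5.1 and 5.2 take place in the Gaussian model. The rank one structure below is known, and underlies the Newton–Stein method [4].

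**Lemma 1.** *We have $\mathcal H(w)^{-1}=a^{-1}(S+\kappa\,ww^\top)$, with scalars $a(w)>0$ and $\kappa(w)\ge0$. For some $c>0$ and all large $\|w\|$, $\kappa(w)\ge c/\|w\|$. For the probit calibrated loss, $\kappa\equiv1$.*

**Proof:** The case $w=0$ is clear. Otherwise let $r^2=w^\top\Sigma w$ and $e=\Sigma^{1/2}w/r$. With $Z$ standard normal, put $a=\mathbb Ef'(rZ)$ and $b=\mathbb EZ^2f'(rZ)$. Then
$$\mathcal H(w)=\Sigma^{1/2}\big(a(I-ee^\top)+b\,ee^\top\big)\Sigma^{1/2}.$$
Inverting gives the formula, with $\kappa=(a/b-1)/r^2$. We have $b\le a$ because $f'(rZ)$ is a nonincreasing function of $Z^2$. For large $r$, $a\ge f'(1)\Pr(|Z|\le1/r)=\Omega(1/r)$, while $b=O(1/r^2)$. For $f'=\varphi$, a Gaussian integral gives $b=a/(1+r^2)$. ∎

### 5.2 Elliptic coordinates

Let $\nu_1(u)\le\dots\le\nu_n(u)$ be the eigenvalues of $N(u)=S+uu^\top$. By Lemma 1, $D(w)$ is spanned by eigenvectors for the $k$ *smallest* eigenvalues of $N(\sqrt\kappa\,w)$.

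We use standard facts on rank one updates [12]. First,
$$s_j\le\nu_j(u)\le s_{j+1}\quad(j<n),\qquad s_1\le\nu_n(u)-\|u\|^2\le s_n. \tag{3}$$
Call $u$ *generic* if it has no zero coordinate. In that case $s_1<\nu_1<s_2<\dots<s_n<\nu_n$, each $\nu_j$ solves $u^\top(\nu I-S)^{-1}u=1$, and $(\nu_jI-S)^{-1}u$ is an eigenvector for $\nu_j$. The $\nu_j$ are thus Jacobi's elliptic coordinates of $u$. See [10] for this link, and [11] for a different use in statistics.

For $k<j<n$, we measure how far $\nu_j$ is from the top of its range by
$$o_j(u)=\frac{s_{j+1}-\nu_j(u)}{\nu_j(u)-s_j}.$$

**Lemma 2.** *Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $N(u)$ for $\nu_1,\dots,\nu_n$. Let $D=\operatorname{span}(v_1,\dots,v_k)$, $d\in D$ and $u'=u+d$.*

*(a) For all $j>k$, $\nu_j(u')\ge\nu_j(u)$.*

*(b) Suppose that $\nu_j(u)\ge s_j+g$ for all $j>k$, with $g>0$. Put $\rho=g/(g+s_n-s_1)$. Then*
$$\rho\|d\|^2\le\nu_n(u')-\nu_n(u)\le\rho^{-1}\|d\|^2, \tag{4}$$
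$$o_j(u')\le\Big(1-\rho\,\frac{\|d\|^2}{\|u'\|^2}\Big)\,o_j(u)\qquad(k<j<n). \tag{5}$$

*(c) Suppose that $u\notin D$, and let $Q$ be the orthogonal projector on $(D+\mathbb Ru)^\perp$. Then $\operatorname{tr}(SQ)\ge\sum_{k<j<n}\nu_j(u)$. If $k\le n-2$, then also*
$$\|I-Q-\Pi\|_F^2\le\frac{2}{s_{k+2}-s_{k+1}}\sum_{k<j<n}\big(s_{j+1}-\nu_j(u)\big). \tag{6}$$

**Proof:** (a) The quadratic forms of $N(u)$ and $N(u')$ agree on $D^\perp$. Apply the Courant–Fischer formula with $\operatorname{span}(v_j,\dots,v_n)$.

(b) We may assume that $u$ and $u'$ are generic. Indeed $\nu_{k+1}-\nu_k\ge g$, so $D$ varies continuously near $u$. When $u$ is generic so is $v_1$, and a small multiple of $v_1$ added to $d$ makes $u'$ generic. The inequalities pass to the limit, since (a) keeps their denominators positive.

Fix $j>k$. Put $\nu=\nu_j(u)$, $\nu'=\nu_j(u')$ and $G=(\nu I-S)^{-1}$. Then $u^\top Gu=1$ and $Gu\perp D$. For $i\le k$, the eigenvector equation gives
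$$v_i=(\nu-\nu_i)\,Gv_i+(u^\top v_i)\,Gu .$$
Hence $v_l^\top Gv_i=\delta_{il}/(\nu-\nu_i)$ for $i,l\le k$. It follows that $u'^\top Gu'=1+\Delta$, where
$$\Delta=\sum_{i\le k}\frac{(v_i^\top d)^2}{\nu-\nu_i},\qquad \frac{\|d\|^2}{\nu-s_1}\le\Delta\le\frac{\|d\|^2}{\nu-s_j}.$$
The numbers $\alpha_i=u_i'^2/(\nu'-s_i)$ sum to $1$. Subtracting this identity from the previous one gives
$$\Delta=(\nu'-\nu)\sum_{i=1}^n\frac{\alpha_i}{\nu-s_i}. \tag{7}$$

For $j=n$, all $\alpha_i$ are positive. The sum in (7) lies between $1/(\nu-s_1)$ and $1/(\nu-s_n)$. Since $(\nu-s_n)/(\nu-s_1)\ge\rho$, we get (4).

For $j<n$, $\alpha_i$ is positive for $i\le j$ and negative for $i>j$. Therefore
$$\sum_{i>j}|\alpha_i|\le\sum_{i\le j}\alpha_i\le\frac{\|u'\|^2}{\nu'-s_j}.$$
With (7), this yields
$$\Delta\le(\nu'-\nu)\frac{\|u'\|^2}{\nu'-s_j}\Big(\frac1{\nu-s_j}+\frac1{s_{j+1}-\nu}\Big)=\big(o_j(u)-o_j(u')\big)\frac{\|u'\|^2}{s_{j+1}-\nu}.$$
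The lower bound on $\Delta$ and the inequality $(\nu-s_j)/(\nu-s_1)\ge\rho$ give (5).

(c) Since $Qu=0$, $\operatorname{tr}(SQ)=\operatorname{tr}(N(u)Q)$. The range of $Q$ is a hyperplane of $D^\perp$, so this trace is at least $\sum_{j>k}\nu_j-\nu_n$. Next, $Q$ has rank $n-k-1$, so
$$\beta:=\sum_{i\le k+1}Q_{ii}=\sum_{i\ge k+2}(1-Q_{ii})=\tfrac12\|I-Q-\Pi\|_F^2 .$$
Finally $\sum_{i\ge k+2}s_i-\operatorname{tr}(SQ)\ge(s_{k+2}-s_{k+1})\beta$, which gives (6). ∎

Our first theorem involves neither labels nor randomness. It covers any step size rule, line search or minibatch.

**Theorem 3.** *Consider the Gaussian model and the probit calibrated loss. Let $(w_t)$ be any sequence with $w_0$ generic and $d_t\in D(w_t)$ for all $t$. Then $\nu_{k+1}(w_t),\dots,\nu_n(w_t)$ are nondecreasing. There are $\rho,C>0$, depending only on $S$, $k$ and $w_0$, such that*
$$\rho\sum_{l<t}\|d_l\|^2\le\nu_n(w_t)-\nu_n(w_0)\le\frac1\rho\sum_{l<t}\|d_l\|^2, \tag{8}$$
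$$\|\Pi_t-\Pi\|_F^2\le C\exp\Big(-\rho\sum_{l<t}\frac{\|d_l\|^2}{R_{l+1}^2}\Big). \tag{9}$$
*Hence either $\sum\|d_t\|^2<\infty$ and $(w_t)$ is bounded, or $R_t\to\infty$ and $\Pi_t\to\Pi$.*

**Proof:** Let $g=\min_{j>k}(\nu_j(w_0)-s_j)>0$. By Lemma 2(a), the hypothesis of Lemma 2(b) holds at every $w_t$. Summing (4) gives (8).

Since $\nu_n(w_t)>s_n$, the last eigenvector is not orthogonal to $w_t$, so $w_t\notin D(w_t)$. If $k=n-1$, then $\Pi_t=\Pi=I$. Otherwise, (9) follows from (5), (6) and $s_{j+1}-\nu_j\le s_no_j$.

By (3) and (8), $1+R_t^2=\Theta(1+\sum_{l<t}\|d_l\|^2)$. If this sum diverges, so does the sum in (9), by the Abel–Dini theorem. ∎

In particular, a run started at a generic minimizer can never return to it after one nonzero update.

### 5.3 A Noisy Label Assumption

To know which alternative SLND takes, we need its updates to stay noisy.

• **(NLA)** The features have a continuous positive density bounded by $Ce^{-c\|x\|}$, and $0<\Pr(y=1\mid x)<1$ for almost every $x$.

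In the Gaussian model, only the condition on labels is a restriction, and they need not follow a linear model. Under NLA, $z$ has an almost everywhere positive density. Thus $\psi$ is positive on the unit sphere, and (1) gives $\varepsilon_F(w)=\Theta(\|w\|)$ at infinity.

### 5.4 Divergence theorem

We consider three regimes.

| Regime | Loss | Steps | Start |
|---|---|---|---|
| (A) | any loss of Section 2 | constant | any |
| (B) | probit calibrated | $\tau_t\to\infty$ | generic |
| (C) | any loss of Section 2 | $\tau_t/\ln t\to\infty$ | $R_0\theta_0$, with $\theta_0$ fixed and generic |

For instance, $\eta_t=(t+1)^{-\alpha}$ is allowed in (B) for $0\le\alpha\le1/2$, and in (C) for $0\le\alpha<1/2$. We write $\Gamma(\theta)=\nabla\psi(\theta)-\psi(\theta)\theta$ for the gradient of $\psi$ along the unit sphere.

**Theorem 4.** *Assume the Gaussian model and NLA, and run (2). The following hold almost surely in regimes (A) and (B), and with probability tending to $1$ as $R_0\to\infty$ in regime (C).*

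*(i) $\ln R_t=\Theta(\tau_t)$ and $\ln\varepsilon_F(w_t)=\Theta(\tau_t)$ as $t\to\infty$, with constants independent of the steps.*

*(ii) $\Pi_t\to\Pi$, so the distance from $\theta_t$ to $V_{k+1}$ tends to $0$. In regime (A), every unit vector of $V_{k+1}$ is a limit point of $(\theta_t)$. In regime (B), $\|\Pi_t-\Pi\|_F\le e^{-\Omega(\tau_t)}$.*

*(iii) For a constant $C$ independent of the steps,*
$$\limsup_{t\to\infty}\frac{\sum_{l<t}\eta_l\,\|\Pi\,\Gamma(\theta_l)\|^2}{\sum_{l<t}\eta_l}\le C\limsup_{t\to\infty}\eta_t .$$

*In regimes (A) and (C), part (i) needs only NLA, and not Gaussian features.*

When $w_l=0$, we take for $\theta_l$ any unit vector. The proof is in the Appendix. A diverging risk alone would not harm accuracy, but part (iii) does.

**Corollary 5.** *In the Gaussian model, let $\Pr(y=1\mid x)=f(w_\star^\top x)$, where $w_\star$ is not a multiple of any of $e_1,\dots,e_{k+1}$. Let $\mathcal E(\theta)$ be the classification error of $\theta$ minus the Bayes error. There are $c,\eta^\circ>0$ such that, if $\limsup\eta_t\le\eta^\circ$, then on the event of Theorem 4,*
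$$\liminf_{t\to\infty}\frac{\sum_{l<t}\eta_l\,\mathcal E(\theta_l)}{\sum_{l<t}\eta_l}\ge c .$$

**Proof:** Let $\theta_\star=w_\star/\|w_\star\|$ and $\chi(\theta)=\|\theta-\Pi\theta\|^2+\|\Pi\Gamma(\theta)\|^2$. For Gaussian features and any labels,
$$\psi(w)=\sqrt{w^\top\Sigma w/(2\pi)}-\tfrac12\,w^\top\mathbb Ez. \tag{10}$$
Here $\mathbb Ez$ is a multiple of $\Sigma\theta_\star$, because $\mathbb E[x\mid\theta_\star^\top x]$ is. Thus $\Gamma(\theta_\star)=c'\Sigma\theta_\star-\psi(\theta_\star)\theta_\star$ for a scalar $c'$.

If $\theta_\star\in V_{k+1}$, this vector lies in $V_{k+1}$. It is nonzero, because $\psi(\theta_\star)>0$ and $\theta_\star$ is not an eigenvector of $\Sigma$. So $\chi(\theta_\star)>0$ in all cases.

The continuous function $\mathcal E$ vanishes only at $\theta_\star$. Hence $\mathcal E+\chi\ge2c>0$ on the sphere. By (ii) and (iii), the weighted average of $\chi(\theta_l)$ is eventually below $c$ if $\eta^\circ$ is small. ∎

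This applies even when $w_\star\in V_k$. Frozen SLND started at $0$ is then ordinary preconditioned SGD on a convex risk whose minimizer is $w_\star$.

We also obtain a convex model of the slow increase observed in [5].

**Corollary 6.** *Assume the Gaussian model and NLA, and run Dom-SGD in regime (B). Then almost surely $\Pi_t\to\Pi$ and $\varepsilon_F(w_t)=\Theta(\sqrt{\tau_t})$.*

**Proof:** Estimates (14) and (15) of the Appendix give $\sum_{l<t}\|d_l\|^2=\Theta(\tau_t)$. Apply Theorem 3. ∎

## 6 Conclusion

In the Gaussian model with noisy labels and a constant step, refreshing the Hessian gives SLND exactly one more principal component. The $k$ retained directions are eventually spent on turning the classifier, and none is left to control its length.

Two points remain open. First, in regime (A), our proof waits for one large update and gives no useful bound on this waiting time. For the logistic and calibrated Hinge losses with vanishing steps, we do not settle what happens from a small start. Second, part (iii) is a statement on time averages, and does not say which stationary point is selected.

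## 7 Appendix: proof of Theorem 4

The proof has five blocks. The positive constants $c,C$ may change from line to line, and do not depend on the steps. Let $\mathcal F_t$ be generated by $z_0,\dots,z_{t-1}$, and let $P_t=P(w_t)$.

We use the following standard strong law. If $a_l\in(0,1]$ are deterministic with $\sum a_l=\infty$, and $X_l$ are martingale differences with bounded second moments, then $\sum_{l<t}a_lX_l=o(\sum_{l<t}a_l)$ almost surely.

**• Size of the updates.** This block uses only NLA. Let $w=R\theta$ with $\|\theta\|=1$ and $R\ge1$.

The integral of $\|x\|^2$ times the density over a hyperplane is bounded uniformly. Hence $\operatorname{tr}\mathcal H(w)\le C\int f'(Rs)\,ds=C/R$.

The density is bounded below on the ball of radius $2$. For a unit $v\perp\theta$, we get
$$v^\top\mathcal H(w)v\ge f'(1)\,\mathbb E\big[(v^\top x)^2\,\mathbf 1\{|\theta^\top x|\le1/R\}\big]\ge c/R .$$
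Thus $\lambda_k\ge\lambda_{n-1}\ge c/R$. Moreover, since $s^2f'(s)$ is bounded,
$$\lambda_k\|P(w)\theta\|^2\le\theta^\top\mathcal H(w)\theta\le C/R^2 .$$
On the unit ball, $\mathcal H$ is continuous and positive definite. Altogether,
$$c(1+R)P(w)\preceq\mathcal H^*(w)\preceq C(1+R)P(w)\ \text{ for all }w,\qquad \|P(w)\theta\|^2\le C/R\ \text{ for }R\ge1. \tag{11}$$
With $\xi_t=p_t\|P_tz_t\|\le\|z_t\|$, this gives
$$c\,\eta_t(1+R_t)\,\xi_t\le\|d_t\|\le C\,\eta_t(1+R_t)\,\xi_t. \tag{12}$$

Fix $K>0$, and pick a unit $v\in D(w_t)$ with $v^\top\theta_t\le0$. If $z_t$ lies in the unit ball centered at $(2K+1)v-\theta_t$, then $w_t^\top z_t\le0$ and $v^\top z_t\ge2K$. Hence $p_t\ge1/2$ and $\xi_t\ge K$. The probability of a unit ball is a positive continuous function of its center. So, for a constant $q_K$,
$$\Pr(\xi_t\ge K\mid\mathcal F_t)\ge q_K>0. \tag{13}$$

Let $\zeta_t=\eta_t^2\min(1,\xi_t^2)\in[0,1]$. Since $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$, the process $\exp(q_1\tau_t/2-\sum_{l<t}\zeta_l)$ is a supermartingale. By the maximal inequality, with probability at least $1-\delta$,
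$$\sum_{l<t}\zeta_l\ge q_1\tau_t/2-\ln(1/\delta)\qquad\text{for all }t. \tag{14}$$
Almost surely, (14) holds for some $\delta>0$. The strong law also gives
$$\sum_{l<t}\eta_l^2\|z_l\|^2\sim\tau_t\,\mathbb E\|x\|^2\qquad\text{almost surely}. \tag{15}$$
Estimates (13) to (15) only require $w_t$ to be $\mathcal F_t$-measurable, so they also hold for Dom-SGD.

**• Growth of the norm.** In regime (B), $\nu_n(w_t)=\Theta((1+R_t)^2)$. By (4) and (12),
$$c\,\zeta_t\le\ln\frac{\nu_n(w_{t+1})}{\nu_n(w_t)}\le C\eta_t^2\|z_t\|^2 .$$
With (14) and (15), this proves (i).

For the other regimes, let $h_t=d_t/R_t\in D(w_t)$. We have
$$R_{t+1}^2/R_t^2=1+\|h_t\|^2+2\theta_t^\top h_t,\qquad |2\theta_t^\top h_t|\le\|P_t\theta_t\|\,(1+\|h_t\|^2).$$
By (11) and (12), there is a constant $R_*$ such that $R_t\ge R_*$ implies
$$c\,\zeta_t-CR_t^{-1/2}\le\ln(R_{t+1}/R_t)\le C\eta_t^2\|z_t\|^2+CR_t^{-1/2}. \tag{16}$$
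So (i) holds almost surely on the event $\mathcal G$ that some tail of the series $\sum R_t^{-1/2}$ is finite.

Consider regime (C), on the event (14). Suppose that $R_l\ge R_*$ for $l<t$ and that $\sum_{l<t}R_l^{-1/2}\le1$. Then (16) gives $R_l\ge c_\delta R_0e^{c\tau_l}$ for all $l\le t$, with $c_\delta>0$. The series $\sum e^{-c\tau_l/2}$ converges, because $\tau_l/\ln l\to\infty$. For $R_0$ large, both suppositions therefore hold at all times, by induction. We obtain, with probability at least $1-\delta$,
$$\sum_{t\ge0}R_t^{-1/2}\le C'R_0^{-1/2}. \tag{17}$$
Here $C'$ and the required size of $R_0$ depend on $\delta$ and on the steps, but not on $\theta_0$.

In regime (A), $(w_t)$ is a homogeneous Markov chain. By (17), there is a radius $R^\circ$ beyond which every start gives $\mathcal G$ probability at least $1/2$. From any point, (12) and (13) show that $\|d_t\|\ge R_t+R^\circ$ with probability at least some $q>0$. Hence $\Pr(\mathcal G\mid\mathcal F_t)\ge q/2$ for all $t$. Lévy's zero-one law gives $\Pr(\mathcal G)=1$. This completes (i).

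**• Alignment in regimes (B) and (C).** Since $R_{t+1}\le R_t+\|d_t\|$, (12) gives
$$\|d_t\|^2/R_{t+1}^2\ge c\,\zeta_t. \tag{18}$$
In regime (B), part (ii) now follows from (9) and (14).

For the other losses, $\kappa$ varies and we must bound the effect. For a unit $\theta$, let $\mu_1(\theta)\le\dots\le\mu_{n-1}(\theta)$ be the eigenvalues of the quadratic form $S$ restricted to $\theta^\perp$. We claim that, for $\theta=u/\|u\|$,
$$0\le\mu_j(\theta)-\nu_j(u)\le\frac{s_n^2}{4\|u\|^2}\qquad(j<n). \tag{19}$$
The forms $N(u)$ and $S$ agree on $\theta^\perp$, so the left inequality is Cauchy interlacing. Taking traces, the $n-1$ differences sum to $\nu_n(u)-\theta^\top N(u)\theta$. Let $v$ be a unit vector, and $\sigma$ the sine of its angle with $\theta$. The matrix $vv^\top-\theta\theta^\top$ has eigenvalues $\pm\sigma$ and zeros, so
$$v^\top N(u)v-\theta^\top N(u)\theta\le s_n\sigma-\|u\|^2\sigma^2 .$$
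Maximizing over $\sigma$ proves (19).

Put $u_t=\sqrt{\kappa(w_t)}\,w_t$ and $u_t'=\sqrt{\kappa(w_t)}\,w_{t+1}$. When $R_t$ is large, Lemma 1 gives $\|u_t\|^2\ge cR_t$, and (11) gives $w_t\notin D(w_t)$.

Consider regime (C), on the event (17), with $R_0$ large. If $k=n-1$, then $\Pi_t=\Pi$, so let $k\le n-2$. The vectors $u_t'$ and $u_{t+1}$ have the same direction. For $k<j<n$, (19) and Lemma 2(a) give
$$\nu_j(u_{t+1})\ge\nu_j(u_t')-C/R_{t+1}\ge\nu_j(u_t)-C/R_{t+1}. \tag{20}$$
Let $2g=\min_{k<j<n}(\mu_j(\theta_0)-s_j)$. It is positive, because $\mu_j(\theta_0)\ge\nu_j(\theta_0)>s_j$. For $R_0$ large, (17), (19) and (20) give $\nu_j(u_t)\ge s_j+g$ for all $t$ and $k<j<n$. The same holds for $j=n$ by (3).

On this range, $o_j$ is a decreasing Lipschitz function of $\nu_j$. So (5), (18) and (20) yield
$$o_j(u_{t+1})\le e^{-c\zeta_t}\,o_j(u_t)+C/R_{t+1}.$$
Since $\sum\zeta_t=\infty$ and $\sum1/R_t<\infty$, we get $o_j(u_t)\to0$. Then (6) gives $\Pi_t\to\Pi$.

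**• Alignment in regime (A).** Here the start need not be generic, so we argue differently. Let $W(\theta)=\sum_{k<j<n}\mu_j(\theta)$, a continuous even function. By Ky Fan's principle, $W(\theta)$ is the maximum of $\operatorname{tr}(SQ)$ over orthogonal projectors $Q$ of rank $n-k-1$ with $Q\theta=0$.

For large $t$, $I-\Pi_t$ is such a projector for $\theta_{t+1}$. Lemma 2(c) and (19) give
$$W(\theta_{t+1})\ge\operatorname{tr}\big(S(I-\Pi_t)\big)\ge W(\theta_t)-C/R_t .$$
As $W$ is bounded and $\mathcal G$ holds, $W(\theta_t)$ and the middle term converge to the same limit $W_\infty$.

Let $\mathcal L$ be the set of limit points of $(\theta_t)$. By (11), every subsequence has a further subsequence along which
$$\theta_t\to\theta,\qquad P_t\to P,\qquad M_t:=\mathcal H^*(w_t)/R_t\to M,$$
with $P\theta=0$ and $cP\preceq M\preceq CP$. Along it, $\Pi_t$ tends to the projector on $U=\operatorname{range}P+\mathbb R\theta$, a space of dimension $k+1$.

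Take $h\in\operatorname{range}P$. Since $M\theta=0$, we can choose $z^\circ$ with $\eta Mz^\circ=h$ and $\theta^\top z^\circ=-1$. Along the subsequence, $p_t\to1$ uniformly for $z_t$ in a small ball around $z^\circ$. Every ball has positive probability. So, for each neighborhood $B$ of $(\theta+h)/\|\theta+h\|$, the probability $\Pr(\theta_{t+1}\in B\mid\mathcal F_t)$ is eventually bounded below along the subsequence.

Apply the conditional Borel–Cantelli lemma simultaneously to a countable base of open sets. It shows that, almost surely and for every such subsequence, $\mathcal L$ contains the open hemisphere of $U$ centered at $\theta$. By continuity and evenness, $W=W_\infty$ on the whole unit sphere of $U$. The projector on $U^\perp$ therefore attains Ky Fan's maximum for *every* unit vector of $U$.

Take unit vectors $v\in U$ and $e\in U^\perp$. Since $\dim U\ge2$, some unit vector of $U$ is orthogonal to $v$. By maximality for that vector, replacing $e$ by $e\cos\alpha+v\sin\alpha$ in an orthonormal basis of $U^\perp$ cannot increase the trace of $S$. Hence
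$$e^\top Sv=0,\qquad v^\top Sv\le e^\top Se .$$
So $U$ is invariant under $S$ and carries its $k+1$ smallest eigenvalues. That is, $U=V_{k+1}$, which is also immediate if $k=n-1$.

Thus $\Pi_t\to\Pi$. The set $\mathcal L$ is nonempty, closed and relatively open in the unit sphere of $V_{k+1}$. This sphere is connected, so it equals $\mathcal L$. This completes (ii).

**• The perceptron criterion.** By (10), $w\mapsto\psi(w/\|w\|)$ is bounded, and smooth away from $0$. Write $\Gamma_t=\Gamma(\theta_t)$, which is orthogonal to $\theta_t$. Taylor's formula for $\|h_t\|\le1/2$, and boundedness otherwise, give
$$\psi(\theta_{t+1})\le\psi(\theta_t)+\Gamma_t^\top h_t+C\|h_t\|^2,\qquad h_t=\eta_tp_tM_tz_t. \tag{21}$$

We have $\nabla\psi(\theta)=-\mathbb E[z\,\mathbf 1\{\theta^\top z<0\}]$. Therefore
$$\big\|\mathbb E[p_tz_t\mid\mathcal F_t]+\nabla\psi(\theta_t)\big\|\le\sup_{\|\theta\|=1}\mathbb E_x\big[f(-R_t|\theta^\top x|)\,\|x\|\big].$$
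This tends to $0$ as $R_t\to\infty$, because the densities of $\theta^\top x$ are uniformly bounded.

By (11), $M_t\theta_t\to0$ and $P_t\theta_t\to0$. With (ii), $P_t-(\Pi-\theta_t\theta_t^\top)\to0$. Hence
$$\mathbb E[\Gamma_t^\top h_t\mid\mathcal F_t]=-\eta_t\big(\Gamma_t^\top M_t\Gamma_t+o(1)\big)\le-c\,\eta_t\|\Pi\Gamma_t\|^2+o(\eta_t).$$

The variables $\mathbf 1\{R_t\ge1\}\,p_t\Gamma_t^\top M_tz_t$ have bounded second moments, and the indicator is eventually $1$. We sum (21) from that time on, apply the strong law with weights $\eta_t$, and use (15). Since $\psi$ is bounded on the sphere,
$$c\sum_{l<t}\eta_l\|\Pi\Gamma_l\|^2\le C\tau_t+o\Big(\sum_{l<t}\eta_l\Big).$$
Finally $\limsup\tau_t/\sum_{l<t}\eta_l\le\limsup\eta_t$, which proves (iii). ∎
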